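# Distributed Voting with a Unique Winner Takes $(2+o(1))K^2$ States per Node

Claude

*Autonomous unpublished manuscript*

**Abstract**—Each of $n$ anonymous nodes in a connected network votes for one of $K$ numbered choices. Through random pairwise contacts, all nodes must learn the winner, assumed unique, with probability one. The published bounds on the required number of states per node are $K^2-K$ and $K^3$. We show that, for algorithms that work for every $n\ge2$, the minimum is $2K^2\pm O(K^{3/2}\sqrt{\log K})$.

More generally, suppose that the nodes must list the $m$ leading choices in order, that this list is unique, and that $n\ge n_0$. Let $N=K!/(K-m)!$ be the number of possible lists. As $K\to\infty$, the minimum number of states is $(2+o(1))KN$ if $(n_0+m^2)/K\to0$, and $(1+o(1))KN$ if $(n_0+m^2)/K\to\infty$. The upper bounds use deterministic transition rules on arbitrary connected graphs. The lower bounds hold even for randomized rules on complete graphs. Only memory is optimized: the expected convergence time is shown to be finite, but is not estimated.

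## I. Introduction

Finding the most popular of several choices is a basic task for networks of simple devices, such as sensors or molecules. Nodes meet in pairs, have no identifiers, and do not know the size of the network. Their scarcest resource is memory, measured by the number of states per node.

Four states suffice for two choices. Bénézit et al. [1] gave automata with 15 and 100 states for three and four choices. Salehkaleybar, Sharif-Nassab and Golestani [2] handled any number $K$ of choices with $K2^{K-1}$ states, using their DMVR algorithm, and conjectured that this is optimal. Polynomial bounds were then found by Gąsieniec et al. [3] and by Natale and Ramezani [4], who also proved a lower bound of $K^2-K$. The Circles protocol of Breitkopf et al. [5] uses $K^3$ states on complete graphs, under any schedule in which every pair meets infinitely often. A December 2026 account [6] still gives $K^3$ and $\Omega(K^2)$ as the best known bounds.

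For ranking all the choices, the situation is different: the main result of [2] is that exactly $K\times K!$ states are needed, that is, $K$ states per possible output. In this paper, we study the cost per output of ranking only the $m$ leading choices. This problem has $N=K!/(K-m)!$ outputs and includes both voting and ranking. In the random-contact model of [2], and for inputs with a unique correct output, our contributions are as follows:

- We give a Credit-based Voting/Ranking (CVR) algorithm with $(2K+O(\sqrt K))N$ states, for every $m$ and every connected network. For voting, this is $2K^2+O(K^{3/2})$.
- We prove that the constant 2 is optimal for voting, and for all $m=o(\sqrt K)$, when networks of every size must be handled. Thus, the cost per output found in [2] for ranking doubles for voting.
- We show that the doubling is caused by small networks. If only networks with $n\ge n_0$ matter, the optimal constant is 2 when $n_0+m^2=o(K)$, and 1 when $n_0+m^2=\omega(K)$.

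Several tools come from earlier work. Grouping votes into layers of distinct choices underlies both DMVR and Circles. Counters driven by an elected leader, and the swapping of states on general graphs, go back to Angluin et al. [7]. Reversible merging of values into powers of two appears in [8]. Our lower bound counts the configurations of one output at a time, as in [2], [4]. It also uses the truncation and pumping arguments of [9], [10], and a reservoir of nodes similar to those of [6], [10]. The new ingredients are a way to certify an output without storing it, and a triangular family of states that every correct algorithm must contain.

Section II describes the algorithm. Section III proves its convergence and counts its states. Section IV gives the lower bounds and the main result, Theorem 4. Section V concludes the paper.

## II. The Credit-based Voting/Ranking (CVR) Algorithm

### A. Problem Statement

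The network is a connected undirected graph with $n\ge2$ nodes. At each tick of its own Poisson clock, a node calls a random neighbor, and both update their states. An algorithm consists of a finite state set $Q$, an initial state for each choice, an output for each state, and a transition rule on ordered pairs of states. The rule may be randomized. None of these depends on $n$ or on the graph.

The choices are $\mathcal C=\{1,\dots,K\}$, and $x_d$ is the number of votes for $d$. We write $1_Y$ for the indicator vector of $Y\subseteq\mathcal C$, and put $e_d=1_{\{d\}}$ and $\mathbf 1=1_{\mathcal C}$. Vectors are compared entrywise, $|x|$ is the sum of the entries of $x$, and $\mathbb N$ includes 0.

Fix $1\le m\le K-1$. An *answer* is a list $\pi=(\pi_1,\dots,\pi_m)$ of distinct choices. It is *correct* for $x$ if
$$x_{\pi_1}\ge\dots\ge x_{\pi_m}\ge x_d\quad\text{for every choice } d \text{ outside }\pi. \tag{1}$$
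The input $x$ is *untied* if it has only one correct answer, or equivalently, if these inequalities are strict. Voting is the case $m=1$, and ranking is the case $m=K-1$.

An algorithm *converges* if, with probability one, all nodes eventually output the same correct answer forever. For $n_0\ge2$, let $S(K,m,n_0)$ be the least number of states of an algorithm that converges on all connected graphs, for all untied inputs with $n\ge n_0$.

### B. Description of the CVR Algorithm

The algorithm has three functions. *Consolidation* rewrites the votes as vectors while preserving all vote differences. In *certification*, a leader locks these vectors one at a time and checks that their total credit, defined below, stays nonnegative. In *dissemination*, the leader writes an answer into the locked nodes. States are saved because the leader does not store the answer during certification.

**Parameters.** Fix an integer $b\ge1$. Constants in $O_b(\cdot)$ depend only on $b$. Partition $\mathcal C$ into $\kappa=\lceil K/b\rceil$ *blocks* $B_1,\dots,B_\kappa$ of size at most $b$.

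If $b=1$, let $P=1$. This case gives the algorithm for networks of all sizes. If $b\ge2$, let $P$ be the product of $b$ fixed distinct primes, each at least $16b$. Assign one of these primes, $p_d$, to each choice $d$, using distinct primes within a block.

We assume $K\ge P$. Let $t$ be the power of two in $[2K,4K)$, and let $W=\lceil2\sqrt K\rceil$.

**Values.** Let $\mathcal Y$ consist of the subsets of $\mathcal C$ of size at most $m$, the subsets of blocks, and the initial and final segments of $\mathcal C$. For each nonempty $Y\in\mathcal Y$, fix $d(Y)\in Y$ with $Y\setminus\{d(Y)\}\in\mathcal Y$. Let
$$\Lambda=\{-P,\dots,P\}\cup\{\pm2^iP:1\le2^i\le t\}.$$
Every node holds a *value* $a1_Y$ with $a\in\Lambda$ and $Y\in\mathcal Y$. An *exchange* replaces two values according to one of the following relations, in either direction, with all coefficients in $\Lambda$:
$$\begin{aligned}
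&\text{(E1)}&&\{ae_{d(Y)},\ a1_{Y\setminus\{d(Y)\}}\}\leftrightarrow\{a1_Y,\ 0\},\\
&\text{(E2)}&&\{a1_Y,\ a'1_Y\}\leftrightarrow\{(a+a')1_Y,\ 0\},\\
&\text{(E3)}&&\{-a1_{\{1,\dots,d-1\}},\ -a1_{\{d+1,\dots,K\}}\}\leftrightarrow\{ae_d,\ 0\}.
\end{aligned}$$
An exchange changes the sum of the values only by a multiple of $\mathbf 1$. Given $|Y|-1$ zeros, repeated use of (E1) splits $a1_Y$ into the values $ae_d$, $d\in Y$, and this can be reversed. Since $\sum_{j\le m}\binom Kj\le\sum_j N/j!\le 3N$ and $K\le N$, we have $|\mathcal Y|=O_b(N)$. Hence, there are $O_b(N\log K)$ values and $O_b(N\log^2K)$ exchanges.

**Tokens.** For an answer $\pi$, put $T_j=\{\pi_1,\dots,\pi_j\}$ and $T=T_m$. For each block $B$, put $\bar B=B\setminus T$. The set $\mathcal T_\pi$ consists of the following pairs $(v,\gamma)$, where empty sets $\bar B$ are ignored.

| Kind | Value $v$ | Credit $\gamma$ |
|---|---|---|
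| T1 | $1_{T_j}$ for $0\le j<m$; also $2e_{\pi_1}$ if $m\ge2$ | $0$ |
| T2 | $a1_T$ for $a\in\{1,2,P\}$ | $a\mathbf 1$ |
| T3 | $P1_{\bar B}$ and $-tP1_{\bar B}$ for each block $B$ | $-v$ |
| T4 (only if $b\ge2$) | $1_{\bar B}$ for each block $B$; $-p_de_d$ for $d\notin T$ | $-v$ |

A *token* is a member of some $\mathcal T_\pi$; it does not record $\pi$. Each value occurs in at most three tokens. By inspection, every $(v,\gamma)\in\mathcal T_\pi$ satisfies
$$v_{\pi_1}\ge\dots\ge v_{\pi_m},\qquad v_{\pi_m}-v_d=\gamma_d\quad(d\notin T). \tag{2}$$

**Followers.** Each node is a follower or a leader. A follower is either *free* or *locked* with a token of its value. A locked follower whose credit has a negative entry is a *debtor*.

Debtors are counted using *digits*. A digit has a level in $\{0,\dots,4\}$ and a content in $\{0,\dots,W\}$. A follower may hold one digit of positive level, provided that its value is $a1_Y$ with $|Y|=m$ and $a\in\{0,1,2\}$.

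An answer $\pi$ *accepts* a follower if the follower is locked with a token of $\mathcal T_\pi$ and, in case it holds a digit, its value is $0$, $1_T$ or $2\cdot1_T$. A follower may carry as its *label* one answer that accepts it. It drops the label when that answer ceases to accept it.

**Leaders.** A leader is *idle*, *building*, *asleep* or *clearing*. An idle leader stores only its value and is said to have height 0. Every other leader has value 0, a digit of level 0, and a *height* in $\{0,\dots,4\}$. A sleeping leader also carries an answer as its label.

A building leader also has a *register* $(i,g)$, with $1\le i\le\kappa$ and $g\in\mathcal G_i$. Here, $\mathcal G_i$ is the set of vectors in $\{0,\dots,2P\}^K$ that vanish on the blocks before $B_i$ and are constant on the union of the blocks after $B_i$. Note that $|\mathcal G_i|=O_b(1)$.

**Rules.** A node voting for $d$ starts as an idle leader with value $e_d$. A node outputs its label, or a fixed default answer if it has none. For now, any two nodes may meet and use any applicable rule. Section III-C removes both of these freedoms.

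- **R1 (Consolidate).** Two nodes, each an idle leader or a free follower without a digit, perform an exchange or trade their values.
- **R2 (Elect).** One of two idle leaders becomes a free follower and keeps its value.
- **R3 (Count).** A building or clearing leader of height $h<4$ may give a digit of level $h+1$ and content 0 to an eligible follower that has none; its height becomes $h+1$. Such a leader of height $h\ge1$ may remove a digit of level $h$ and content 0 from a follower; its height becomes $h-1$. Any two digits of levels $i$ and $i+1$ may change their contents from $(W,a)$ to $(0,a+1)$, where $0\le a<W$ (a *carry*), or back (a *borrow*).
- **R4 (Build).** An idle leader of value 0 may start building, with content 0, height 0 and register $(1,0)$. A leader with register $(i,g)$ may lock a free follower of value $v$ with a token $(v,\gamma)$, provided that it replaces $g$ by some $g'\in\mathcal G_i$ with $g'\le g+\gamma$. If this creates a debtor, the leader's content must be below $W$ and is incremented. The leader may also *advance* to a register $(i',g')$, where $i'$ is the cyclic successor of $i$ and $g'\le g$.
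- **R5 (Disseminate).** A leader with register $(1,0)$ may fall asleep with any label $\pi$. While asleep, it gives the label $\pi$ to any follower it meets that $\pi$ accepts. On meeting any other node, it starts clearing.
- **R6 (Clear).** A building leader may start clearing at any time. A clearing leader with positive content may free a debtor and decrement its content. A clearing leader with content 0 and height 0 may become idle. An idle leader may free any locked follower that is not a debtor.

**Example 1.** Let $m=b=1$ and $x=(3,2,1)$. One exchange gives the values $0,2e_1,e_1,e_2,e_2,e_3$. A leader holding the zero can lock the other five nodes with credits $2\cdot\mathbf 1,\mathbf 1,-e_2,-e_2,-e_3$, in a suitable order. The total credit is $(3,1,2)$. Its last two entries are the leads of choice 1 over choices 2 and 3.

## III. Convergence Analysis

We first show that the values can be consolidated into a form suitable for locking. Next, we show that a correct answer can be certified and disseminated from every reachable configuration. Finally, we implement the rules deterministically and count the states. Throughout this section, we assume that
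$$b=1\text{ and }\max_d x_d\ge2,\qquad\text{or}\qquad b\ge2\text{ and }n\ge C_bK, \tag{3}$$
where $C_b$ is a sufficiently large constant. Ties are allowed.

### A. Consolidation of Values

**Lemma 1.** *Let $\pi$ be correct for $x$. Exchanges can turn the initial values into a collection consisting of:*

1. *values of kind T1, including at least one zero (at least five if $b\ge2$), and values $-tP1_{\bar B}$;*
2. *$\sigma<2t$ values $P1_T$, and $y_B\le\sigma$ values $P1_{\bar B}$ for each block, except that if $b=m=1$, two of the $\sigma$ values are merged into $2\cdot1_T$;*
3. *only if $b\ge2$: $\rho<P$ values $1_T$, $z_B<2P$ values $1_{\bar B}$ for each block, and $w_d$ values $-p_de_d$ for each $d\in\bar B$, where $\rho+p_dw_d\ge z_B$.*

*Proof.* Write $x_{\pi_m}=P\sigma+\rho$ with $0\le\rho<P$.

*Step 1: the leading choices.* By (E1) and (E2), merge the votes for $T$ into $x_{\pi_j}-x_{\pi_{j+1}}$ values $1_{T_j}$ for each $1\le j<m$, together with $\sigma$ values $P1_T$ and $\rho$ values $1_T$. If $m\ge2$, also merge the values $e_{\pi_1}$ in pairs, leaving at most one unpaired. Each merge produces a zero. For $m\ge2$, at least one merge occurs, since (3) gives $x_{\pi_1}\ge2$.

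*Step 2: the other choices.* If $b=1$, the votes for $d\notin T$ already are $y_{\{d\}}=x_d\le\sigma$ values of the required form.

Suppose that $b\ge2$. Pack the votes for each $d\notin T$ into values $Pe_d$ and at most one smaller multiple of $e_d$. Now all but at most $K+P$ of the nonzero values represent two or more votes. Thus, there are at least $(n-K-P)/2$ zeros.

For each block, let $y_B$ be the least nonnegative integer such that $x_d\le\rho+Py_B$ for all $d\in\bar B$. By (1), $y_B\le\sigma$. By the Chinese remainder theorem, there is an integer $z_B\in[\rho,\rho+P)$ with $z_B\equiv x_d\pmod{p_d}$ for all $d\in\bar B$. Define the integers $w_d$ by
$$x_d=Py_B+z_B-p_dw_d. \tag{4}$$
Then $p_dw_d\ge z_B-\rho\ge0$.

We create $y_B$ values $P1_{\bar B}$, $z_B$ values $1_{\bar B}$ and $w_d$ values $-p_de_d$. To create a value $v$, turn two zeros into $v$ and $-v$ by (E2), and split $-v$ by (E1). Put $n_B=\sum_{d\in\bar B}x_d$. Since $y_B\le n_B/P+1$ and $w_d\le(n_B+3P)/(16b)$, the number of zeros used for block $B$ is at most
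$$(b+1)(y_B+z_B)+2\sum_{d\in\bar B}w_d\le \frac{n_B}{8}+\frac{n_B}{8}+O_b(1).$$
The total is at most $n/4+O_b(K)$. Hence, at least five zeros remain if $C_b$ is large enough.

By (4), the packed votes for $d$ and the split-off multiples of $e_d$ sum to zero. Their coefficients lie in $[-P,P]$. Repeatedly merging two of opposite sign therefore turns them all into zeros.

*Step 3: reducing $\sigma$.* While $\sigma\ge2t$, do the following. Merge $t$ values $P1_T$ into $tP1_T$ by doubling, and split the result into the values $tPe_c$, $c\in T$. By (E3) and (E1), replace $tPe_{\pi_1}$ by the values $-tPe_d$, $d\ne\pi_1$. Cancel the opposite pairs, and merge the remaining values into one value $-tP1_{\bar B}$ per block. Fewer than $2K\le t$ nonzero values are involved at any time after the doubling, so the original $t$ nodes suffice.

For each block with $y_B\ge t$, merge $t$ values $P1_{\bar B}$ and cancel them against the new value. Thus, $\sigma$ falls by $t$ and remains at least $t$, while each $y_B$ either falls by $t$ or was already below $t$. Hence, $y_B\le\sigma$ is preserved.

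Finally, if $b=m=1$, then $\sigma\ge2$ both before and after Step 3. Merging two values $1_T$ supplies the required zero. ∎

### B. Certification and Dissemination of the Result

Let $\Gamma$ be the sum of the credits of all locked followers.

**Lemma 2.** *Every reachable configuration has the following properties.*

*(a) For $1\le i\le4$, the number of digits of level $i$ equals the number of leaders of height at least $i$.*

*(b) The number of debtors is the sum of $aW^i$ over all digits, where $a$ is the content and $i$ is the level.*

*(c) If there is only one leader and it is not clearing, then $\Gamma\ge0$. If that leader has register $(i,g)$, then $\Gamma\ge g$.*

*Proof.* Properties (a) and (b) hold initially, and each rule changes both sides equally.

For (c), use induction on the number of steps. If the only leader is idle, there are no digits by (a), and so no debtors by (b). Hence, $\Gamma\ge0$. Suppose that the only leader is building or asleep after a step. Then it was already the only leader before the step, because R2 leaves an idle leader. Also, it was not clearing, because a clearing leader can only change mode by becoming idle. Building starts with $g=0$, locking gives $\Gamma+\gamma\ge g+\gamma\ge g'$, and advancing does not increase $g$. The other possible steps leave $\Gamma$ unchanged and keep or discard the register. ∎

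**Definition 1.** A configuration is *clean* if it has exactly one leader, the leader is idle, and all followers are free and without digits. It is *certified* if it has exactly one leader, the leader is asleep, and its label accepts every follower. A certified configuration is *final* if all nodes carry that label.

**Lemma 3.** *From a reachable configuration that is not certified, a clean configuration can be reached.*

*Proof.* There is always at least one leader. Every sleeping leader can meet another leader or a follower that its label does not accept. Thus, we can make every non-idle leader start clearing.

Suppose that a debtor exists. By Lemma 2(b), some digit has positive content; let $i$ be the lowest level of such a digit. By Lemma 2(a), all lower levels are present. Successive borrows therefore give positive content to a digit of level 0. Its holder is a clearing leader, which frees a debtor. Repeat until no debtor is left.

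All contents are now zero. By Lemma 2(a), each clearing leader can remove digits until its height is 0, and then become idle. An idle leader frees the remaining locked followers, and R2 leaves a single leader. ∎

**Lemma 4.** *From a reachable clean configuration, a certified configuration can be reached.*

*Proof.* The current values arose from the initial ones by exchanges, which are reversible. In a clean configuration, R1 permits every exchange. We can therefore produce the values of Lemma 1 for a correct answer $\pi$. The leader takes a zero and starts building. It will lock all followers with their tokens in $\mathcal T_\pi$.

First, the leader hands out digits. With height $h$, ordinary carries let it count any number of debtors below $W^{h+1}$. There will be fewer than $\kappa(2t+2P)\le10K^2<W^5$ debtors.

- If $b\ge2$, it gives digits to four followers of value 0.
- If $b=1$ and $\sigma\ge5$, it gives digits to four followers with values of kind T2.
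- If $b=1$ and $1\le\sigma\le4$, there will be at most $4(K-1)<W^2$ debtors, so one such follower suffices.
- If $b=1$ and $\sigma=0$, there will be no debtors.

Next, it locks the values in part 1 of Lemma 1. Their credits are nonnegative, so the register can stay at $(1,0)$.

The remaining values are locked in *sweeps*. A sweep starts and ends with register $(1,0)$. It advances through all blocks, setting the entries of $g$ on each block to zero when it leaves that block.

For each value $P1_T$ in part 2, the leader locks that value, sets $g=P\mathbf 1$, and makes a sweep. At each block, it locks one value $P1_{\bar B}$ if any is left. For the exceptional value $2\cdot1_T$, it sets $g=2\cdot\mathbf 1$ and locks up to two values per block. Since $y_B\le\sigma$, this exhausts part 2.

If $b\ge2$, the leader then locks the $\rho$ values $1_T$, obtaining $g=\rho\mathbf 1$, and makes one more sweep. At block $B$, it first locks the values $-p_de_d$, $d\in\bar B$. This raises $g_d$ to $\min\{2P,\rho+p_dw_d\}\ge z_B$. It can then lock the $z_B$ values $1_{\bar B}$.

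Now $\pi$ accepts every follower, and the leader falls asleep with label $\pi$. ∎

**Theorem 1.** *Assume (3). From every reachable configuration, a final configuration can be reached. The label of any reachable final configuration is correct, and no output changes afterwards.*

*Proof.* By Lemmas 3 and 4, a certified configuration can be reached, and R5 makes it final.

Consider a reachable final configuration with label $\pi$, and let $s$ be the sum of its values. Summing (2) and using Lemma 2(c) gives
$$s_{\pi_1}\ge\dots\ge s_{\pi_m},\qquad s_{\pi_m}-s_d=\Gamma_d\ge0\quad(d\notin T).$$
Since $s-x$ is a multiple of $\mathbf 1$, the answer $\pi$ is correct. Only carries and borrows can still change states, and they affect neither acceptance nor labels. ∎

### C. Deterministic Implementation and Number of States

**Theorem 2.** *The CVR algorithm has a deterministic implementation that converges on every connected graph, in finite expected time, for every input satisfying (3). Its number of states is at most*
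$$\big(2K+O(\sqrt K)\big)N\quad\text{if }b=1,\qquad \big(K+3K/b+O_b(\sqrt K)\big)N\quad\text{if }b\ge2\text{ and }K\ge P.$$

*Proof.* Labelled followers without a digit account for $\sum_\pi|\mathcal T_\pi|$ states. From the table, $|\mathcal T_\pi|\le2K+3$ if $b=1$, and $|\mathcal T_\pi|\le K+3\kappa+4$ if $b\ge2$. The other states number $O_b(N\sqrt K)$:

- Followers with a digit, labelled or not, account for $O(NW)$ states.
- Unlabelled followers without a digit and idle leaders account for $O_b(N\log K)$.
- Building, sleeping and clearing leaders account for $O_b(KW)$, $O(NW)$ and $O(W)$, respectively.

Describe each use of a rule as an *action* of one participant's state, that is, a partial function from the partner's state to the new pair of states. A rule involving one node leaves the partner unchanged. Locked followers without a digit need no actions, because every rule involving them can be assigned to the leader.

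Each exchange contributes $O(1)$ actions. Falling asleep contributes $N$ actions for each of the $O(W)$ states with register $(1,0)$. Apart from these, each state that needs actions has $O_b(1)$ of them, since $|\mathcal G_i|=O_b(1)$ and each value has at most three tokens. Hence, there are $O_b(N\sqrt K)$ actions in total.

Equip each state having $k\ge1$ actions with a pointer in $\{0,\dots,k+1\}$, initially 0. Pointer 1 means "do nothing", and the larger pointers name the actions. A state without actions always has pointer 0. This adds $O_b(N\sqrt K)$ states. The deterministic transition rule is:

- If the caller's pointer is 0, the callee increments its pointer cyclically (if it has actions), and the two nodes swap states.
- Otherwise, the caller performs the indicated action if it applies, and both pointers are reset to 0.

If pointers and positions are ignored, each step either follows R1–R6 or changes nothing.

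Conversely, all pointers can be reset by letting each node with a nonzero pointer make a call. When all pointers are 0, one or two calls swap the states of two neighbors with no other effect. Since the graph is connected, any two states can thus be made adjacent. Any action can then be carried out: the node currently holding the partner state calls until the acting state has the desired pointer, and then the holder of the acting state calls.

By Theorem 1, a final configuration therefore remains reachable at all times. The process is a finite Markov chain, so it reaches one with probability one and in finite expected time. ∎

## IV. State Complexity

In this section, we consider an arbitrary algorithm that converges on complete graphs for all untied inputs with $n\ge n_0$. We first find $K$ special states for each answer. Then, we combine them with small inputs to count more configurations than $K$ states can provide.

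Fix an answer $\pi$, and let $Q_\pi$ be the set of states with output $\pi$. After renaming the choices, $\pi=(1,\dots,m)$.

### A. A Triangular Family of States

On a complete graph, a configuration is a vector $A\in\mathbb N^Q$ of state counts. We identify a state with its unit vector. Let $I(x)$ be the initial configuration of input $x$. Write $A\to A'$ if $A'$ is reached from $A$ with positive probability in zero or more steps. Then $A+E\to A'+E$ for all $E\in\mathbb N^Q$. Consequently, the set
$$\mathcal R=\{(x,A):x\in\mathbb N^K,\ I(x)\to A\}$$
is closed under addition.

Call $A$ *stable* if every configuration reachable from it is supported on $Q_\pi$. Let $(x,A)\in\mathcal R$, where $x$ is untied and $|x|\ge n_0$. Convergence has two consequences:

- **(F1)** If $\pi$ is correct for $x$, then $A$ can reach a stable configuration. Indeed, any recurrent configuration reachable from $A$ is stable.
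- **(F2)** If $A$ is stable, then $\pi$ is correct for $x$.

We use Dickson's lemma [11]: every infinite sequence $A^1,A^2,\dots$ in $\mathbb N^Q$ has indices $k<l$ with $A^k\le A^l$. The following consequence is standard [9].

**Lemma 5.** *There is an integer $\theta\ge1$ with the following property. If $A$ is stable and $\Delta\in\mathbb N^Q$ is supported on $H(A)=\{q:A(q)\ge\theta\}$, then $A+\Delta$ is stable.*

*Proof.* Adding nodes to an unstable configuration leaves it unstable. By Dickson's lemma, there are finitely many minimal unstable configurations. Let $\theta$ exceed all their entries. If $A+\Delta$ dominates one of them, then so does $A$. ∎

**Definition 2.** Put $\delta_j(x)=x_1-x_{j+1}$ for $1\le j<K$, and $\delta_K(x)=|x|$. A *$j$-form* is a linear map $\psi:\mathbb Q^Q\to\mathbb Q$ such that $\psi(A)=\delta_j(x)$ for all $(x,A)\in\mathcal R$.

**Lemma 6.** *For $1\le j\le K$, there are states $s_j\in Q_\pi$ and $j$-forms $\psi_j$ such that*
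$$\psi_j(s_j)>0,\qquad\psi_j(s_i)=0\quad\text{for all }i>j. \tag{5}$$

*Proof.* Let $f_j=1_{\{1,\dots,j\}}$. Let $F_j$ be the set of nonnegative integer combinations of $f_j,\dots,f_K$, with $F_{K+1}=\{0\}$. Then $\delta_j$ vanishes on $F_{j+1}$, and $\delta_j(f_j)>0$.

Call $(x,A)\in\mathcal R$ *settled* if $x_1>\dots>x_K>0$, $|x|\ge n_0$, and $A$ is stable. Settled pairs exist by (F1).

Let $\mathcal L$ be the rational span of $\mathcal R$, and choose finitely many $\xi_i\in\mathcal R$ that span it. By adding a suitable pair $(y,I(y))$ to $\sum_i\xi_i$, we obtain $(x^*,A^*)\in\mathcal R$ in which $x^*$ is a multiple of $\mathbf 1$. For every integer combination $\xi$ of the $\xi_i$,
$$L(x^*,A^*)+\xi\in\mathcal R\quad\text{for all large integers }L. \tag{6}$$

We prove the following statement for $j=K,K-1,\dots,0$.

*Claim $j$. For every settled $(x,A)$, there are a settled $(x',A')$ and a pair $(u,\Delta)\in F_{j+1}\times\mathbb N^Q$ such that, with $U$ the support of $\Delta$:*

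*(i) $x'-x\in F_{j+1}$ and $A+I(x'-x)\to A'$;*

*(ii) $U\subseteq H(A')$, and $(x',A')+r(u,\Delta)\in\mathcal R$ for all $r\in\mathbb N$;*

*(iii) $U$ contains states $s_{j+1},\dots,s_K$ that satisfy (5) with suitable forms $\psi_{j+1},\dots,\psi_K$;*

*(iv) if $j\ge1$, some $j$-form vanishes on $U$.*

Claim 0 proves the lemma, since $H(A')\subseteq Q_\pi$. Claim $K$ holds with $(x',A')=(x,A)$, $(u,\Delta)=0$, and the $K$-form that counts nodes. Assume Claim $j$ for some $j\ge1$, and let $(x,A)$ be settled.

We construct settled pairs $(x^k,A^k)$, $k\ge1$. The first is obtained by applying Claim $j$ to $(x,A)$. To obtain the next pair from $(x^k,A^k)$, add $(x^*,A^*)+(f_j,I(f_j))$, run to a stable configuration by (F1), and apply Claim $j$.

By the pigeonhole principle and Dickson's lemma, there are $k<l$ such that $A^k\le A^l$ and $\min\{A^k(q),\theta\}=\min\{A^l(q),\theta\}$ for all $q$. Put $(x',A')=(x^k,A^k)$, and let $(u_0,\Delta_0)$ be the pair that Claim $j$ supplied with it. Define
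$$(u_1,\Delta_1)=(x^l-x^k,\ A^l-A^k),\qquad(u,\Delta)=(u_0+u_1,\ \Delta_0+\Delta_1).$$
Then $u,u_1\in F_j$, $u_1\ge x^*$ and $\delta_j(u_1)>0$. Also, $\Delta_1$ is supported on $H(A')$. By construction,
$$A'+I(u_1)\to A'+A^*+I(u_1-x^*)\to A'+\Delta_1. \tag{7}$$

We verify Claim $j-1$. Property (i) follows from the construction. For (ii), start from $(x',A')+r(u_0,\Delta_0)$, add the votes $ru_1$, and apply (7) $r$ times. For (iii), take a $j$-form $\psi_j$ vanishing on the support of $\Delta_0$, which contains $s_{j+1},\dots,s_K$. Since $\psi_j(\Delta_1)=\delta_j(u_1)>0$, some state $s_j$ in the support of $\Delta_1$ has $\psi_j(s_j)>0$.

It remains to prove (iv) when $j\ge2$. It suffices to show that $\delta_{j-1}(y)=0$ whenever $(y,E)\in\mathcal L$ and $E$ is supported on $U$. Indeed, on $\mathcal L$, the quantity $\delta_{j-1}(y)$ is then a linear function of the entries of $E$ outside $U$, and this function extends to the required form.

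Suppose that some such $(y,E)$ has $\delta_{j-1}(y)\ne0$. After scaling, it is an integer combination of the $\xi_i$, and $\delta_{j-1}(y)<0$. Choose $L$ so large that (6) holds for $\xi=(y,E)$ and that $L\Delta+E\ge0$. For $r\in\mathbb N$, add the following three members of $\mathcal R$:
$$(x',A')+rL(u,\Delta),\qquad r\big(L(x^*,A^*)+(y,E)\big),\qquad rL\big(u_1-x^*,\ I(u_1-x^*)\big).$$
The resulting input is $x'+r\bar y$, where $\bar y=Lu+Lu_1+y\ge0$. The resulting configuration is
$$A'+rL\big(A^*+I(u_1-x^*)\big)+r(L\Delta+E).$$
Applying the second arrow of (7) $rL$ times gives $A'+rL\Delta_1+r(L\Delta+E)$, which is stable by Lemma 5.

However, $\delta_{j-1}(\bar y)=\delta_{j-1}(y)<0$, because $u,u_1\in F_j$. For large $r$, choice $j$ therefore has more votes than choice 1. Moreover, the entries of $x'+r\bar y$ are distinct for all but finitely many $r$, since those of $x'$ are distinct. This contradicts (F2). ∎

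### B. The Minimum Number of States

**Theorem 3.** *Let $\beta=\max\{n_0,\ m(m+3)/2\}$ and $0<\lambda<1$. Any algorithm that converges on complete graphs for all untied inputs with $n\ge n_0$ satisfies, for every answer $\pi$,*
$$|Q_\pi|\ge\max\Big\{K,\ \ 2(1-\lambda)^2(K-m)-\frac\beta\lambda\ln\frac1\lambda\Big\}.$$

*Proof.* Let $D=|Q_\pi|$. The states in Lemma 6 are distinct by (5), so $D\ge K$.

Let $x^0$ give $m+1,m,\dots,2$ votes to the choices $1,\dots,m$, and none to the others. If necessary, add votes for choice 1 so that $|x^0|=\beta$. For every $J\subseteq\{m,\dots,K-1\}$, the input $x^0+\sum_{j\in J}e_{j+1}$ is untied and has answer $\pi$. By (F1), it reaches a configuration $A_J$ supported on $Q_\pi$.

For disjoint $J,J'\subseteq\{m,\dots,K-1\}$, consider the vector
$$M=A_J+\sum_{j\in J'}s_j\in\mathbb N^{Q_\pi},\qquad |M|=\beta+|J|+|J'|.$$
It need not be reachable. We claim that $M$ determines $(J,J')$. Writing $[\cdot]$ for an indicator, (5) gives, for $m\le j<K$,
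$$\psi_j(M)-\delta_j(x^0)-\sum_{i\in J',\,i<j}\psi_j(s_i)=-[j\in J]+[j\in J']\,\psi_j(s_j).$$
Suppose that the members of $J'$ below $j$ are known. Then the left side is known. It is negative if $j\in J$, positive if $j\in J'$, and zero otherwise. The claim follows by induction on $j$.

Summing $\lambda^{|M|}$ over these distinct vectors, and comparing with the sum over all of $\mathbb N^{Q_\pi}$, we get
$$\lambda^\beta(1+2\lambda)^{K-m}\le(1-\lambda)^{-D}.$$
Take logarithms, and use $\ln(1+2\lambda)\ge2\lambda(1-\lambda)$ and $\lambda\le-\ln(1-\lambda)\le\lambda/(1-\lambda)$. This gives the second bound. ∎

We can now combine the upper and lower bounds.

**Theorem 4.** *For all $1\le m<K$ and $n_0\ge2$,*
$$KN\le S(K,m,n_0)\le\big(2K+O(\sqrt K)\big)N.$$
*Moreover, the following hold as $K\to\infty$, where $m$ and $n_0$ may depend on $K$.*

*(a) For voting with a unique winner in networks of all sizes,*
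$$2K^2-O\big(K^{3/2}\sqrt{\log K}\big)\le S(K,1,2)\le2K^2+O\big(K^{3/2}\big).$$

*(b) If $(n_0+m^2)/K\to0$, then $S(K,m,n_0)=(2+o(1))KN$.*

*(c) If $(n_0+m^2)/K\to\infty$, then $S(K,m,n_0)=(1+o(1))KN$.*

*Proof.* In an untied input with $n\ge2$, the leading choice has at least two votes. Thus, Theorem 2 with $b=1$ gives the general upper bound and the upper bounds in (a) and (b).

The $N$ sets $Q_\pi$ are disjoint, so Theorem 3 gives $S(K,m,n_0)\ge KN$. For the lower bound in (a), use $\beta=2$ and $\lambda=\sqrt{(\ln K)/K}$. In (b), both $m$ and $\beta$ are $o(K)$. Hence, $|Q_\pi|\ge(2(1-\lambda)^2-o(1))K$ for every fixed $\lambda$, and we let $\lambda\to0$.

For (c), an untied input has $n\ge m(m+1)/2$. Together with $n\ge n_0$, this gives $n\ge(n_0+m^2)/3$. For any fixed $b\ge2$, condition (3) therefore holds once $K$ is large. Theorem 2 gives $S(K,m,n_0)\le(1+3/b+o(1))KN$, and we let $b\to\infty$. ∎

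**Remark 1.** The analysis in [2] assumes that all $K$ vote counts are positive and distinct. This forces $n\ge K(K+1)/2$, so the upper bound in (c) applies. Lemma 6 uses convergence only on such inputs, so the lower bound $KN$ applies as well. Under that assumption, the optimum for voting is therefore $(1+o(1))K^2$, compared with the $K2^{K-1}$ states of DMVR. For $m=K-1$, the exact value $K\times K!$ in [2] is sharper than (c).

## V. Conclusions

We determined the number of states needed for voting with a unique winner, including its leading constant: it is $(2+o(1))K^2$ when all network sizes are allowed. For ranking the $m$ leading choices on untied inputs, the cost per output is asymptotically $2K$ when $n_0+m^2=o(K)$, and $K$ when $n_0+m^2=\omega(K)$. The constant for $n_0+m^2=\Theta(K)$ remains open.

The CVR algorithm relies on random contacts and may be very slow. Unlike DMVR and Circles, it comes with no quantitative time bound. It would be useful to know whether the same numbers of states allow fast convergence, or convergence under every schedule in which each pair of nodes meets infinitely often.
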